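# Fast Rates for Bidding with Adversarial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder takes part in $T$ runs of a truthful mechanism with $K$ outcomes, such as a second-price auction ($K=1$). An adversary chooses her values, and she sees a value only when she receives the corresponding outcome. Known regret bounds for adversarial values are of order at least $\sqrt T$. Weed, Perchet and Rigollet (2016) left open whether well-behaved opponents allow faster rates. We show that they do.

Suppose that the competing bids are i.i.d. over time with an unknown law, and that the probability of each outcome is $M$-Lipschitz in the bid placed on it. Then:

- The minimax regret is $\Theta\big(K(MT)^{1/3}\big)$ for $M\ge2$ and $T\ge K^3M^2$. Our algorithm does not know $M$ or $T$, and never observes a price.
- In second-price auctions where the best fixed bid wins with probability at least $w$, the minimax regret falls to $\Theta\big(\frac Mw\log T\big)$ for large $T$.

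Without the Lipschitz assumption, the first algorithm still has regret $O\big(\sqrt{KT\log(eK)}\big)$. No rate below $\sqrt T$ is possible if the law of the competing bids may change over time, or if it is regular only near the best bid.

## 1 Introduction

Much of online advertising is sold through auctions that the same buyers enter many times a day. Truthful formats, such as the second-price and Vickrey–Clarke–Groves (VCG) auctions, are meant to make bidding easy, since reporting one's value is a dominant strategy. An advertiser, however, learns the worth of an impression only after buying it. That worth also moves with seasons, news and the advertiser's own campaigns, even when the aggregate competition in a large market is stable.

Weed, Perchet and Rigollet [17] cast this as an online learning problem. For i.i.d. values, they showed that regularity of the competing bids can make the regret polylogarithmic. For adversarial values, they obtained rates of order $\sqrt T$ up to logarithmic terms, and left open whether well-behaved opponents lead to better bounds there too. To our knowledge, no bound below $\sqrt T$ has been proved for adversarial values since then.

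We determine the optimal rate against stationary, smooth competition, for second-price auctions and for general truthful mechanisms. Our starting point is a structural result of Bolić, Cesari and Colomboni [4] about a different problem, brokerage between two traders.

### 1.1 Setting

There are outcomes $1,\dots,K$ and a null outcome $0$. Every vector in $\mathbb R^K$ is given a $0$-th coordinate equal to $0$. A *menu* is a vector $p\in([0,1]\cup\{\infty\})^K$ of prices, with $p_0=0$, where $\infty$ means unavailable. For a bid $b\in\mathbb R^K$, let $a(b,p)$ be the largest $k\in\{0,\dots,K\}$ that maximizes $b_k-p_k$. In each round $t$:

1. An adversary who has seen the earlier rounds picks hidden values $V_t\in[0,1]^K$.
2. The bidder submits $B_t\in\mathbb R^K$.
3. A menu $P_t$ is drawn from an unknown law $\nu$, independently of everything so far. The bidder receives $A_t:=a(B_t,P_t)$ and pays $P_{t,A_t}$.
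4. The bidder observes only $A_t$ and $V_{t,A_t}$.

This is the usual menu description of a truthful mechanism, in which the competing bids determine the prices. For $K=1$ it is a second-price auction, and $P_t$ is the highest competing bid. For larger $K$ it covers, for instance, a unit-demand bidder in a VCG auction of $K$ items. A negative coordinate of $B_t$ amounts to not bidding on that outcome. We assume that each outcome is available with positive probability.

The utility of a bid $b$ is $U_t(b):=V_{t,a(b,P_t)}-P_{t,a(b,P_t)}$, and the *regret* is
$$R_T:=\sup_{b\in\mathbb R^K}\mathbb E\Big[\sum_{t=1}^TU_t(b)\Big]-\mathbb E\Big[\sum_{t=1}^TU_t(B_t)\Big].$$
This is called pseudo-regret in [17]. Section 4.1 moves the supremum inside the expectation.

With $P\sim\nu$, let $x_k(b):=\mathbb P[a(b,P)=k]$. We call the market *$M$-smooth* if
$$|x_k(b+he_k)-x_k(b)|\le M|h|\qquad\text{for all } b\in\mathbb R^K,\ h\in\mathbb R,\ k\in\{1,\dots,K\}.$$
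This holds when each price, given the others, has a density bounded by $M$. In a second-price auction, it is a density bound on the highest competing bid.

### 1.2 Overview of Our Contributions

In an $M$-smooth market:

- Algorithm 1 has regret at most $70K(MT)^{1/3}$ (Theorem 1). Every algorithm has regret $\Omega\big(\min\{K(MT)^{1/3},\sqrt{KT}\}\big)$, even for i.i.d. values and a known $\nu$ (Theorem 2). For $T\ge K^3M^2$, adversarial values and an unknown market therefore cost only a constant factor.
- For $K=1$ and values fixed in advance, the same rate holds against the best bid for the realized prices (Theorem 3).
- For $K=1$, if the best fixed bid wins with probability at least $w$, then Algorithm 2, which is given $M$, $w$ and $T$, has regret $O(\frac Mw\log T)$. This is optimal (Theorems 4 and 5).

In an arbitrary market, Algorithm 1 has regret $O(\sqrt{KT\log(eK)})$ (Theorem 6). For rates below $\sqrt T$, stationarity cannot be dropped, and smoothness cannot be replaced by the local margin condition of [17] (Theorem 7).

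### 1.3 Techniques and Challenges

**From brokerage to bidding.** Consider two traders with i.i.d. valuations, with continuous distribution function $F$ and mean $\mu$. The Representation Lemma of [4] writes the expected gain from trade at price $p$ as
$$2\int_0^pF(\lambda)\,d\lambda+2F(p)(\mu-p).$$
It is deduced there that the mean is the best price, and that missing it by $\delta$ costs at most $M\delta^2$ when the density is bounded by $M$.

This expression is twice the utility of a second-price bidder with value $\mu$ who bids $p$. It is affine in $\mu$, so the best bid for an *arbitrary* sequence of values is still their mean. We use the quadratic cost to pay for noise, where [4] uses it to pay for estimation error. Perturbing the running mean by $\delta$ costs about $M\delta^2$ per round, so we can afford $\delta\approx(MT)^{-1/3}$, far more than the usual $T^{-1/2}$. With this much noise, the probability of winning changes by a relative amount of only about $1/(t\delta)$ in round $t$.

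**Unknown winning probabilities.** Importance weighting would turn this stability into a regret bound, but it requires the probability of winning, which depends on $\nu$. Estimates of that probability have errors of order $t^{-1/2}$, which add up to $\sqrt T$.

We do not weight at all. For each outcome we use the *last observed value* as a proxy for the current one, and with a small probability $\gamma_t$ we reset all proxies to $1$. A rarely observed value stays in use for a long time, which compensates for its rarity. Lemma 3 shows that if no outcome probability ever falls below $1-\gamma_t$ times its previous value, then the proxies cost at most $K+K\sum_t\gamma_t$. The total regret is of order $K/\delta+TKM\delta^2$.

**Unknown smoothness.** The cost of the noise is bounded by the expected amount by which the bidder overbids on the outcomes she receives. She can record this amount, and reduce $\delta$ whenever the record exceeds $K/\delta$.

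### 1.4 Related Work

For adversarial values and prices, [17] proves a bound of order $\sqrt{T\log(1/\Delta^\circ)}$, where $\Delta^\circ$ is the width of the interval of optimal bids. Feng, Podimata and Syrgkanis [7] treat general mechanisms and obtain $O(\sqrt{KT\log|\mathcal B|})$ against a finite set $\mathcal B$ of bids. Both papers allow adversarial opponents, and both reveal the competing bid or the allocation rule after each round.

For i.i.d. values with mean $v$, a locally bounded density gives regret $O(\log^2T)$ [17]. Achddou, Cappé and Garivier [2] repair that analysis and show that the bound carries a factor $1/F(v)$, where $F$ is the distribution function of the price. They also prove a lower bound of order $\log T/F(v)$ for optimistic strategies, and uniform polylogarithmic bounds when the density is bounded below as well. Theorem 2 is consistent with their results, because $F(v)$ is zero or small in its instances. Fast rates are also known for values that depend on the time since the last win [10]. For contextual marginal values, the rate is $\sqrt T$ up to logarithms [19].

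When menus are observed, our problem is a contextual bandit with cross-learning [3]. For that problem, Schneider and Zimmert [16] obtain $\widetilde O(\sqrt{KT})$ with an unknown context distribution. Theorem 6 reaches this rate without seeing the menus and with no $\log T$ factor.

Several of our tools have precedents. The optimality of the mean in symmetric bilateral trade goes back to Kang and Vondrák [14]. Following the leader is known to give fast rates for curved losses under full information [5]. We use the be-the-leader analysis of perturbations [13], the stability given by noise with bounded hazard rate [1], and a tuning rule in the spirit of AdaHedge [6]. Waiting times replace inverse probabilities in geometric resampling [15], which needs a simulator that our bidder lacks. Last observed losses serve as hints in [18], restarts matched to multiplicative stability appear in [8], and [20] avoids importance weights when the sampling probabilities are known. We are not aware of an earlier form of Lemma 3.

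## 2 Structural Results

For $b,v\in\mathbb R^K$, define
$$u(b,v):=\mathbb E\big[v_{a(b,P)}-P_{a(b,P)}\big],\qquad \Phi(v):=\mathbb E\Big[\max_{0\le k\le K}(v_k-P_k)\Big].$$
The function $\Phi$ is convex. The first lemma is the standard envelope formula for truthful mechanisms, together with the be-the-leader inequality. For $K=1$, the formula is half of the brokerage expression above.

**Lemma 1 (Representation).** *For all $b,v\in\mathbb R^K$,*
$$u(b,v)=\Phi(b)+\langle x(b),v-b\rangle\le\Phi(v)=u(v,v).$$
*If $y_1,\dots,y_T\in\mathbb R^K$ have running means $\bar y_t:=\frac1t\sum_{s\le t}y_s$, then for every $b$,*
$$\sum_{t=1}^Tu(b,y_t)\le T\Phi(\bar y_T)\le\sum_{t=1}^Tu(\bar y_t,y_t).\tag{1}$$

*Proof.* With $a=a(b,P)$, we have $v_a-P_a=\max_k(b_k-P_k)+(v_a-b_a)$ and $v_a-P_a\le\max_k(v_k-P_k)$. Taking expectations gives the first claim.

Since $u(b,\cdot)$ is affine, the left side of (1) equals $Tu(b,\bar y_T)\le T\Phi(\bar y_T)$. For the same reason,
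$$t\Phi(\bar y_t)=(t-1)u(\bar y_t,\bar y_{t-1})+u(\bar y_t,y_t)\le(t-1)\Phi(\bar y_{t-1})+u(\bar y_t,y_t).$$
Summing over $t$ finishes the proof. ∎

A *Laplace vector* $Z\in\mathbb R^K$ has independent coordinates with density $\frac12e^{-|z|}$. Let
$$c(\delta):=\min\{1+\ln K,\ 2KM\delta\},$$
with $M=\infty$ if the market is not smooth. The next lemma shows that, in a smooth market, noise of size $\delta$ leads to an expected overbid of order $\delta^2$.

**Lemma 2 (Overbidding).** *Let $Z$ be a Laplace vector independent of $P$. For all $y\in\mathbb R^K$ and $\delta>0$,*
$$\mathbb E\big[Z_{a(y+\delta Z,P)}\big]=\mathbb E\big[\langle Z,x(y+\delta Z)\rangle\big]\le c(\delta).$$

*Proof.* The equality follows by conditioning on $Z$. The $|Z_k|$ are independent standard exponentials, so $\mathbb E\max_k|Z_k|=\sum_{j\le K}1/j\le1+\ln K$.

For the other bound, let $Z^{(k)}$ be $Z$ with its $k$-th coordinate set to zero. Since $Z_k$ is centered and independent of $Z^{(k)}$,
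$$\mathbb E\big[Z_kx_k(y+\delta Z)\big]=\mathbb E\Big[Z_k\big(x_k(y+\delta Z)-x_k(y+\delta Z^{(k)})\big)\Big]\le M\delta\,\mathbb E[Z_k^2]=2M\delta.$$
Now sum over $k$. ∎

Let $\mathcal F_t$ be generated by rounds $1,\dots,t-1$ and by $V_t$, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $q_t:=\mathbb E_t[x(B_t)]$, so that $q_{t,k}=\mathbb P[A_t=k\mid\mathcal F_t]$.

Given $\mathcal F_t$-measurable rates $\gamma_t\in[0,1)$, the *carry-forward rule* defines proxies $Y_t\in[0,1]^K$. It starts from $Y_1:=(1,\dots,1)$ and tosses a fresh coin at the end of each round $t$:

- With probability $\gamma_t$, it sets $Y_{t+1}:=(1,\dots,1)$.
- Otherwise, for each $k\ge1$, it sets $Y_{t+1,k}:=V_{t,k}$ if $A_t=k$, and $Y_{t+1,k}:=Y_{t,k}$ if not.

The rule uses only the bidder's feedback, and $Y_t$ is known before round $t$ begins.

**Lemma 3 (Carry-forward).** *Suppose that $q_{1,k}>0$ and $q_{t+1,k}\ge(1-\gamma_t)q_{t,k}$ almost surely, for all $t\ge1$ and $k\in\{1,\dots,K\}$. Then, for every $b\in\mathbb R^K$,*
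$$\mathbb E\sum_{t=1}^T\big(U_t(b)-U_t(B_t)\big)\le\mathbb E\sum_{t=1}^T\big(u(b,Y_t)-u(B_t,Y_t)\big)+K+K\,\mathbb E\sum_{t=1}^T\gamma_t.$$

*Proof.* The menu $P_t$ is independent of $(\mathcal F_t,B_t)$, so the left side equals $\mathbb E\sum_t(u(b,V_t)-u(B_t,V_t))$. By Lemma 1, it exceeds the first term on the right by
$$\sum_{k=1}^K\Big(x_k(b)\,\mathbb E\sum_{t=1}^T(V_{t,k}-Y_{t,k})+\mathbb E\sum_{t=1}^Tq_{t,k}(Y_{t,k}-V_{t,k})\Big).\tag{2}$$
Fix $k$ and drop it from the notation. The carry-forward rule gives
$$\mathbb E_t[1-Y_{t+1}]=(1-\gamma_t)\big(1-Y_t+q_t(Y_t-V_t)\big).\tag{3}$$

Let $H_t:=(1-Y_t)/q_t\ge0$. By (3) and the assumption on $q_{t+1}$,
$$\mathbb E_t[H_{t+1}]\le\frac{\mathbb E_t[1-Y_{t+1}]}{(1-\gamma_t)q_t}=H_t+Y_t-V_t.$$
Since $H_1=0$, every $H_t$ is integrable, and $\mathbb E\sum_{t\le T}(V_t-Y_t)\le-\mathbb E[H_{T+1}]\le0$. Thus the first term in (2) is nonpositive.

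The last factor in (3) is a convex combination of $1-Y_t$ and $1-V_t$, so it is at most $1$. Hence (3) also gives
$$q_t(Y_t-V_t)\le\mathbb E_t[Y_t-Y_{t+1}]+\gamma_t.$$
Summing over $t$ bounds the second term in (2) by $1+\mathbb E\sum_t\gamma_t$. ∎

It is therefore enough to bid well on the proxies, which are known in advance, while keeping the outcome probabilities from falling quickly.

## 3 Smooth Markets

### 3.1 Upper Bound

Our algorithm bids a perturbed mean of the proxies. The variable $L_t$ records the overbids.

> **Algorithm 1: Follow the Stale Mean (FTSM)**
>
> Set $Y_1:=(1,\dots,1)$, $\delta_0:=1$ and $L_0:=0$. For $t=1,2,\dots$:
>
> 1. If $L_{t-1}\le K/\delta_{t-1}$, call the round *steady* and set $\delta_t:=\delta_{t-1}$. Otherwise, call it *shrinking* and set $\delta_t:=\frac{t-1}t\delta_{t-1}$.
> 2. Draw a fresh Laplace vector $Z_t$ and bid $B_t:=\bar Y_t+\delta_tZ_t$, where $\bar Y_t:=\frac1t\sum_{s\le t}Y_s$.
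> 3. Observe $A_t$ and $V_{t,A_t}$.
> 4. Set $L_t:=L_{t-1}+\delta_tZ_{t,A_t}$ if the round is steady, and $L_t:=L_{t-1}$ otherwise.
> 5. Obtain $Y_{t+1}$ from the carry-forward rule with $\gamma_t:=1-e^{-2/(t\delta_t)}$.

Each round takes $O(K)$ operations.

**Theorem 1.** *If the market is $M$-smooth with $M\ge1$, then for every $T$ and every adversary, FTSM satisfies*
$$R_T\le70\,K(MT)^{1/3}.$$

*Proof.* Steps 1 to 3 hold in every market. Let $\beta_t:=t\delta_t$. The increment $\beta_t-\beta_{t-1}$ equals $\delta_t$ in steady rounds and $0$ in shrinking rounds. Round $1$ is steady, so $\beta_t\ge1$ for $t\ge1$. The sequence $\delta_t$ is nonincreasing and at most $1$, and
$$L_t-L_{t-1}=(\beta_t-\beta_{t-1})Z_{t,A_t}.$$

*Step 1: stability.* Fix $k\ge1$ and a menu $p$ with $p_k<\infty$. For each available $j\ge1$, let
$$\theta_{t,j}:=\frac{\bar Y_{t,j}-p_j}{\delta_t}=\frac1{\beta_t}\sum_{s\le t}(Y_{s,j}-p_j).$$
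If round $t+1$ is steady, the first expression gives $|\theta_{t+1,j}-\theta_{t,j}|\le1/((t+1)\delta_t)\le1/\beta_t$. If it is shrinking, then $\beta_{t+1}=\beta_t$, and the second expression gives the bound $1/\beta_t$ again.

Let $G$ be the Laplace distribution function. Given $\mathcal F_t$, the menu $p$ and the other noise coordinates $z_j$, the probability of outcome $k$ in round $t$ is
$$G\Big(\theta_{t,k}-\max\big\{0,\ \max_{j\ne k}(\theta_{t,j}+z_j)\big\}\Big),$$
where $j\ge1$ ranges over available outcomes. When $t$ is replaced by $t+1$, the argument moves by at most $2/\beta_t$. Since $G'\le G$, the function $\ln G$ is $1$-Lipschitz. Integrating over $z$ and $p$ yields
$$q_{t+1,k}\ge e^{-2/\beta_t}q_{t,k}=(1-\gamma_t)q_{t,k}.$$
Also $q_{1,k}>0$, because $G>0$. So Lemma 3 applies.

*Step 2: regret on the proxies.* Fix a realization of the whole process and a vector $z\in\mathbb R^K$. The vectors $Y_t+(\beta_t-\beta_{t-1})z$ have running means $\bar Y_t+\delta_tz$. By Lemma 1,
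$$T\Phi(\bar Y_T+\delta_Tz)\le\sum_{t=1}^T\Big(u(\bar Y_t+\delta_tz,Y_t)+(\beta_t-\beta_{t-1})\big\langle z,x(\bar Y_t+\delta_tz)\big\rangle\Big).$$
Integrate $z$ against the law of a Laplace vector. By Jensen's inequality and (1), the left side becomes at least $T\Phi(\bar Y_T)\ge\sum_tu(b,Y_t)$, for every $b$. The $t$-th term on the right becomes $\mathbb E_t[u(B_t,Y_t)+L_t-L_{t-1}]$, because $Y_t$, $\bar Y_t$, $\delta_t$ and $\beta_{t-1}$ are $\mathcal F_t$-measurable. Hence
$$\mathbb E\sum_{t=1}^T\big(u(b,Y_t)-u(B_t,Y_t)\big)\le\mathbb E[L_T].$$
Lemma 3 and the inequality $\gamma_t\le2/(t\delta_t)$ now give
$$R_T\le K+\mathbb E[L_T]+2\sum_{t=1}^T\frac{\mathbb E[K/\delta_t]}t.\tag{4}$$

*Step 3: tuning.* Let $L_t^*:=\max_{0\le s\le t}L_s$ and $\Lambda_t:=K+\mathbb E[L_t^*]$. If no round up to $t$ is shrinking, then $K/\delta_t=K$. Otherwise, let $r\le t$ be the last shrinking round. Then
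$$\frac K{\delta_t}=\frac K{\delta_r}=\frac K{\delta_{r-1}}+\frac K{\beta_{r-1}}\le L_{r-1}+K.$$
In both cases $K/\delta_t\le K+L_t^*$, and (4) becomes
$$R_T\le\Lambda_T+2\sum_{t=1}^T\frac{\Lambda_t}t.\tag{5}$$

It remains to bound $\Lambda_t$. Let $\zeta_t:=\max_{s\le t,\,k\le K}|Z_{s,k}|$, so that $\mathbb E[\zeta_t]\le1+\ln(Kt)$. We claim that $L_s\le K/\delta_s+\zeta_s$ for all $s\ge1$. In a steady round this follows from the test in line 1. In a shrinking round, the left side is unchanged and the right side does not decrease.

Fix any $\delta>0$ and let
$$N_s:=\sum_{i\le s}(L_i-L_{i-1})\,\mathbb I\{\delta_i<\delta\}.$$
The rounds with $\delta_i\ge\delta$ form an initial segment. So $L_s-N_s$ is either $0$, or equal to $L_i$ for some $i\le s$ with $\delta_i\ge\delta$. By the claim,
$$L_t^*\le K/\delta+\zeta_t+\max_{0\le s\le t}N_s.$$
By Lemma 2, each increment of $N$ has conditional mean at most $\delta c(\delta)$. Its conditional second moment is at most $\delta^2\,\mathbb E\|Z\|_2^2=2K\delta^2$. Doob's $L^2$ inequality, applied to the martingale part of $N$, gives
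$$\mathbb E\max_{0\le s\le t}N_s\le t\delta c(\delta)+2\delta\sqrt{2Kt}.$$
Therefore, for every $\delta>0$,
$$\Lambda_t\le K+\frac K\delta+t\delta c(\delta)+3\delta\sqrt{Kt}+\big(1+\ln(Kt)\big).\tag{6}$$

*Step 4: smoothness.* Take $\delta=(Mt)^{-1/3}$ and use $c(\delta)\le2KM\delta$. The five terms in (6) are at most $1,1,2,3$ and $3$ times $K(Mt)^{1/3}$, respectively. Thus $\Lambda_t\le10K(Mt)^{1/3}$. The theorem follows from (5) and $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$. ∎

### 3.2 Lower Bound

In the hard instances, each mean value lies within $\varepsilon$ of the lowest possible price. Deciding whether an outcome is worth buying then takes about $\varepsilon^{-2}$ purchases, each of which may lose $\varepsilon$.

**Theorem 2.** *Let $M\ge2$ and $T\ge K$. There is an $M$-smooth market in which every algorithm satisfies*
$$R_T\ge\frac1{512}\min\big\{K(MT)^{1/3},\sqrt{KT}\big\}$$
*for some i.i.d. sequence of values. This holds even if $\nu$ is known and each menu is revealed after its round.*

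The minimum equals $K(MT)^{1/3}$ exactly when $T\ge K^3M^2$.

*Proof.* In each round, one uniformly random outcome is available, at a price uniform on $[\frac12,\frac12+\frac1{KM}]$. Then $x_k(b)=F(b_k)$, where
$$F(s):=\min\{1/K,\ M(s-\tfrac12)^+\}.$$
So the market is $M$-smooth.

Let $\rho:=\min\{(MT)^{1/3},\sqrt{T/K}\}\ge1$ and $\varepsilon:=1/(4\rho)$. These choices give
$$T\varepsilon^2F(\tfrac12+\varepsilon)\ge\tfrac1{64}.\tag{7}$$
For $\sigma\in\{-1,1\}^K$, let the $V_{t,k}$ be independent Bernoulli variables with means $v_k:=\frac12+\sigma_k\varepsilon$. Put $g_k(s):=\int_{p\le s}(v_k-p)\,dF(p)$, which is maximized at $s=v_k$. The regret equals $\sum_k\mathbb E_\sigma[D_k]$, where
$$D_k:=\sum_{t=1}^T\big(g_k(v_k)-g_k(B_{t,k})\big)\ge0.$$

Fix $k$ and all signs except $\sigma_k$, and write $\mathbb P_\pm$ for the two resulting laws. Let $N:=\sum_tF(B_{t,k})$. Its expectation is the expected number of rounds with $A_t=k$. Let $E$ be the event $\{N\le1/(256\varepsilon^2)\}$.

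If $\sigma_k=-1$, then $g_k(v_k)=0$ and $g_k(s)\le-\varepsilon F(s)$. Hence $D_k\ge\varepsilon N$.

If $\sigma_k=+1$, then $g_k(s)\le\varepsilon F(s)$. By concavity of $F$ on $[\frac12,\infty)$ and by (7),
$$Tg_k(v_k)=T\int_0^\varepsilon F(\tfrac12+s)\,ds\ge\frac{T\varepsilon}2F(\tfrac12+\varepsilon)\ge\frac1{128\varepsilon}.$$
Hence $D_k\ge1/(256\varepsilon)$ on $E$.

Suppose that $\mathbb E_-[D_k]<1/(1024\varepsilon)$. Then $\mathbb E_-[N]<1/(1024\varepsilon^2)$, and Markov's inequality gives $\mathbb P_-[E]\ge3/4$. By the chain rule, the Kullback–Leibler divergence between the two laws of the bidder's history is
$$\mathbb E_-[N]\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2\,\mathbb E_-[N]\le\frac1{64}.$$
Pinsker's inequality gives $\mathbb P_+[E]\ge1/2$, so $\mathbb E_+[D_k]\ge1/(512\varepsilon)$.

In all cases, then, $\mathbb E_-[D_k]+\mathbb E_+[D_k]\ge1/(1024\varepsilon)=\rho/256$. Averaging over $\sigma$ and summing over $k$ shows that some $\sigma$ has regret at least $K\rho/512$. ∎

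By averaging over the values, the bound also holds for some deterministic sequence.

## 4 Second-Price Auctions

In this section $K=1$, and the price lies in $[0,1]$, with distribution function $F$ and density bounded by $M$. Thus $M\ge1$ and $U_t(b)=(V_t-P_t)\,\mathbb I\{P_t\le b\}$.

### 4.1 The best bid in hindsight

The stronger benchmark of [17] is the best bid for the realized prices. The total utility of a fixed bid can fluctuate by order $\sqrt T$, yet this benchmark exceeds ours by only $O((MT)^{1/3})$ in expectation.

**Theorem 3.** *For any values $v_1,\dots,v_T\in[0,1]$ fixed in advance, FTSM satisfies*
$$\mathbb E\Big[\max_b\sum_{t=1}^TU_t(b)-\sum_{t=1}^TU_t(B_t)\Big]\le74\,(MT)^{1/3}.$$

*Proof.* Let $\bar v$ be the mean of the values, let $\delta:=(MT)^{-1/3}$, and let $D(b):=\sum_t(U_t(b)-U_t(\bar v))$. By Theorem 1, it suffices to prove $\mathbb E\max_bD(b)\le4/\delta$.

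Let $p_1<\dots<p_n$ be the realized prices above $\bar v$. Let $\xi_i$ be the value in the round with price $p_i$, minus $\bar v$. Put $S_j:=\sum_{i\le j}(\xi_i-\delta)$. For $b\ge\bar v$, there is a $j\ge0$ such that
$$D(b)=\sum_{i\le j}\big(\xi_i-(p_i-\bar v)\big)\le S_j+\delta\cdot\#\{i:p_i\le\bar v+\delta\}.$$
The last term has expectation at most $TM\delta^2=1/\delta$.

Condition on the unordered set of prices. Since the prices are i.i.d., $\xi_1,\dots,\xi_n$ is then a sample without replacement from the numbers $v_t-\bar v$. These have mean zero and lie in an interval of length $1$. Hoeffding's inequality for sampling without replacement [11] gives, for $s\ge0$,
$$\mathbb P[S_j>s]\le e^{-2(s+j\delta)^2/j}\le e^{-2j\delta^2}e^{-2s^2/j}.$$
Hence $\mathbb E[S_j^+]\le e^{-2j\delta^2}\sqrt{\pi j/8}$. Kac's identity [12] states that partial sums of integrable exchangeable variables satisfy $\mathbb E\max_{0\le j\le n}S_j=\sum_{j=1}^n\mathbb E[S_j^+]/j$. Therefore
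$$\mathbb E\max_{0\le j\le n}S_j\le\sqrt{\frac\pi8}\int_0^\infty\frac{e^{-2s\delta^2}}{\sqrt s}\,ds=\frac\pi{4\delta}.$$

It follows that $\mathbb E\max_{b\ge\bar v}D(b)\le2/\delta$. The same bound holds for $b\le\bar v$: list the prices below $\bar v$ in decreasing order and change the sign of each $\xi_i$. Both maxima are nonnegative, so their sum bounds $\max_bD(b)$. ∎

### 4.2 Logarithmic regret

In the proof of Theorem 2, the best bid rarely wins. When it wins often enough, a floor on the bids provides stability without any noise. Here the bidder also sees the price she pays, and uses it only to set the floor.

> **Algorithm 2: Follow the Stale Mean above a Floor**
>
> Input: $M$, $w$ and $T$.
>
> 1. Bid $1$ for $n:=\lceil(12\ln T)/w\rceil$ rounds. Let $m$ be the $\lceil wn/2\rceil$-th smallest price paid.
> 2. Number the remaining rounds $s=1,2,\dots$. Run the carry-forward rule on them with $\gamma_s:=1-e^{-4M/(w(s+1))}$, and bid $B_s:=\max\{m,\bar Y_s\}$.

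**Theorem 4.** *Let $T\ge2$ and $\bar v:=\frac1T\sum_t\mathbb E[V_t]$. If $F(\bar v)\ge w>0$, then Algorithm 2 satisfies*
$$R_T\le4+\frac{16M}w\ln T.$$

*Proof.* By Lemma 1, the supremum in $R_T$ is attained at $b=\bar v$. Each round contributes at most $1$ to the regret, so we may assume $n<T$.

Let $E:=\{w/4\le F(m)<w\}$. The variables $F(P_t)$ are independent and uniform. By Chernoff bounds,
$$\mathbb P[E^c]\le\mathbb P\big[\mathrm{Bin}(n,w)<\tfrac{wn}2\big]+\mathbb P\big[\mathrm{Bin}(n,\tfrac w4)\ge\tfrac{wn}2\big]\le e^{-wn/8}+e^{-wn/12}\le\frac2T.$$
The first phase and the event $E^c$ thus contribute at most $n+2$.

Condition on a first phase in which $E$ holds. Then $m<\bar v$, and $\ln F$ is $(4M/w)$-Lipschitz on $[m,\infty)$. Since $|B_{s+1}-B_s|\le1/(s+1)$, the probabilities $q_s=F(B_s)$ satisfy the assumption of Lemma 3.

The function $u(\cdot,y)$ is maximized at $y$ and is nonincreasing to the right of $y$. So $B_s$ maximizes $\sum_{i\le s}u(\cdot,Y_i)=s\,u(\cdot,\bar Y_s)$ over $[m,\infty)$. By induction on $s$,
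$$\sum_{i\le s}u(B_i,Y_i)\ge\sum_{i\le s}u(B_s,Y_i)\ge\sum_{i\le s}u(\bar v,Y_i).$$
Lemma 3 therefore bounds the regret of the second phase by $1+\sum_s\gamma_s\le1+(4M/w)\ln T$. Adding $n+2$ and using $M\ge1$ gives the result. ∎

The matching lower bound adapts the spike construction and the Bayesian argument of [4]. It uses the van Trees inequality [9] in the following form. Let $\theta$ be drawn from the squared-cosine prior on an interval of length $h$. If a smooth model has Fisher information at most $I$ on that interval, then every estimator of $\theta$ has Bayes mean squared error at least $1/(I+4\pi^2/h^2)$.

**Theorem 5.** *Let $M\ge4$, $0<w\le1/4$ and $T\ge(M/w)^8$. For every algorithm, there is an instance satisfying the assumptions of Theorem 4 with*
$$R_T\ge\frac M{528\,w}\ln T.$$

*Proof.* Let $h:=w/M\le1/16$. The price has density $M$ on $J:=[\frac14,\frac14+2h]$ and density $4(1-2w)$ on $[\frac34,1]$. The values are i.i.d. Bernoulli with mean $\theta\in[\frac14+h,\frac14+2h]$, so $F(\theta)\ge w$. If $\hat b$ is the point of $J$ nearest to $b$, then
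$$\Phi(\theta)-u(b,\theta)=\int_\theta^b(p-\theta)\,dF(p)\ge\frac M2(\hat b-\theta)^2+\frac38\big(F(b)-2w\big)^+.\tag{8}$$

Let $R$ be the supremum of the regret over these $\theta$. Since $\sqrt T\ge\frac MwT^{3/8}\ge\frac{3M}{8w}\ln T$, we may assume $R\le\sqrt T$. By (8), the expected number of wins before round $t$ is at most $2wt+\frac83\sqrt T$.

The likelihood of the bidder's history depends on $\theta$ through one Bernoulli factor per win. Its Fisher information is therefore the expected number of wins divided by $\theta(1-\theta)\ge3/16$. This is at most $11wt+15\sqrt T$. Moreover, $4\pi^2/h^2\le40\sqrt T$, and $\sqrt T\le wt$ whenever $t\ge T^{5/8}$. For these $t$, the van Trees inequality gives
$$\mathbb E[(\hat B_t-\theta)^2]\ge\frac1{66wt}$$
under the prior. By (8),
$$R\ge\frac M{132w}\sum_{T^{5/8}\le t\le T}\frac1t\ge\frac M{132w}\Big(\frac38\ln T-\ln2\Big)\ge\frac M{528w}\ln T.\qquad∎$$

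## 5 Beyond Smooth Markets

### 5.1 Arbitrary menus

FTSM needs no modification when smoothness fails.

**Theorem 6.** *For every $\nu$, every $T$ and every adversary, FTSM satisfies*
$$R_T\le40\sqrt{KT(1+\ln K)}.$$

*Proof.* Let $\ell:=1+\ln K$. If $T<K\ell$, use $R_T\le2T$. Otherwise, apply (6) with $\delta=\sqrt{K/(t\ell)}$. Since $c(\delta)\le\ell$ and $1+\ln(Kt)\le2\sqrt{Kt}$, we get $\Lambda_t\le4\sqrt{Kt\ell}+4K$. By (5),
$$R_T\le20\sqrt{KT\ell}+4K+8K(1+\ln T).$$
Let $s:=\sqrt{T/(K\ell)}\ge1$. Then $1+\ln T=\ell+\ln\ell+2\ln s\le2\ell s$, and $K\le K\ell s=\sqrt{KT\ell}$. The result follows. ∎

For $T\ge K$, Theorem 2 with a large $M$ shows that this is optimal up to a factor of order $\sqrt{1+\ln K}$.

### 5.2 Changing markets and local conditions

For i.i.d. values, the margin condition of [17] restricts the prices only near the best bid. We show that such a condition does not help with adversarial values, and that smoothness does not help without stationarity.

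**Theorem 7.** *Let $K=1$ and let $T$ be even. In each of the following models, every algorithm has regret at least $\sqrt T/14$ for some values fixed in advance, even if $V_t$ and $P_t$ are revealed after every round.*

1. *The prices are independent, with unknown laws $\nu_1,\dots,\nu_T$ whose densities are bounded by $2$.*
2. *The prices are i.i.d., and always at distance at least $1/4$ from the mean of the values.*

*Proof.* Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, with partial sums $S_n$. Since $\mathbb E[S_n^4]\le3n^2$, Hölder's inequality gives $\mathbb E[S_n^+]=\frac12\mathbb E|S_n|\ge\frac12\sqrt{n/3}$. In both parts the signs determine the instance, and we bound the regret averaged over the signs.

*Part 1.* If $\sigma_t=-1$, let $v_t=0$ and let $\nu_t$ be uniform on $[0,\frac12]$. Otherwise, let $v_t=1$ and let $\nu_t$ be uniform on $[\frac12,1]$. A bid $b\in[0,1]$ chosen without knowing $\sigma_t$ has expected utility
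$$\int_0^b\big(\mathbb I\{p>\tfrac12\}-p\big)\,dp\le0,$$
and any other bid is equivalent to $0$ or $1$. Given the signs, the bids $0$ and $1$ earn $0$ and $S_T/4$ in expectation. The average regret is thus at least $\mathbb E[S_T^+]/4\ge\sqrt T/14$.

*Part 2.* Let $T=2n$ and $P_t\equiv\frac12$. Set $v_t=(1+\sigma_t)/2$ for $t\le n$, and $v_t=\mathbb I\{S_n>0\}$ afterwards. The mean of the values is at least $3/4$ or at most $1/4$.

In expectation, the bidder earns $0$ in the first half and at most $\frac n2\mathbb P[S_n>0]$ in the second. The best fixed bid earns at least $\frac12(S_n+n)\,\mathbb I\{S_n>0\}$. The average regret is thus at least $\mathbb E[S_n^+]/2\ge\sqrt T/14$. ∎

## 6 Conclusions and Open Problems

Against stationary and smooth competition, a bidder with adversarial values can achieve regret $O(K(MT)^{1/3})$ while observing only what she receives and what it is worth. This rate is optimal for $T\ge K^3M^2$. In second-price auctions it becomes logarithmic when the best bid wins a constant fraction of the time.

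Three questions remain. For $K\le T<K^3M^2$, our upper and lower bounds can differ by a factor of order $\sqrt{\log(eK)}$. Theorem 3 covers one item and values fixed in advance, and we do not know the optimal rate against the realized benchmark for several outcomes or adaptive values. Finally, Algorithm 2 is given $M$ and $w$, and we do not know whether a single algorithm can attain the guarantees of both Theorem 1 and Theorem 4.
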